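\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ba}{\boldsymbol{a}}

\title{An Eigenvector Proof of the Volterra-Lyapunov Condition\\ for D-Stability of Non-Square Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Tong and Su on decentralized integral control with redundant inputs. The columns of a real matrix are divided into groups, one for each row, and a ``squared matrix'' takes one column from every group. The theorem says that if each squared matrix is Volterra-Lyapunov stable, with its own diagonal scaling, then the non-square matrix is D-stable. The earlier proofs add up the Lyapunov inequalities of all the squared matrices, with weights constructed by induction. We instead let an eigenvector select one squared matrix and use only its inequality. The argument takes a few lines, relies on no earlier stability theorem, and covers at once all non-negative gains and all sets of loops with non-zero total gain.
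\end{abstract}

\section{Introduction}

Models in ecology, economics and control are often required to stay stable when their variables are rescaled independently. The matrix form of this requirement is D-stability, and a standard sufficient condition for it is Volterra-Lyapunov stability, the existence of a positive diagonal solution to the Lyapunov inequality \cite{BBP,Cross}. In process control, these properties of the steady-state gain allow integral loops to be detuned or switched off separately \cite{CM}.

When a plant has more inputs than outputs, several actuators can be paired with the same output, and the gain matrix is non-square \cite{SZCS}. Keeping one actuator per output gives a squared matrix. Su \cite{Su} showed that the non-square matrix is D-stable if its squared matrices have a common diagonal Lyapunov solution, and conjectured that a separate solution for each would suffice. Tong and Su proved this in \cite{TS24} and gave a streamlined version of their argument in \cite[Theorem~1]{TS26}.

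These are the proofs known to us, and they share one plan. A weighted sum of all the Lyapunov inequalities is formed. A combinatorial lemma, proved by induction on the groups, supplies weights for which the sum reproduces the given controller gains up to a column scaling. The theory of square matrices then removes the scaling and handles principal submatrices, while zero gains require a reduction to a smaller system.

The contribution of this paper is a proof that needs none of these steps. To locate an eigenvalue, it is enough to have a Lyapunov inequality that suits its eigenvector, and one of the given inequalities already does.

The ingredients are classical. Evaluating a Lyapunov inequality at an eigenvector is the usual proof of the easy half of Lyapunov's theorem. Lemma~\ref{lem:sign} is a complex, groupwise analogue of the Fiedler--Pt\'ak sign property of P-matrices \cite{FP}, and is closely related to the easy direction of the criterion of Barker, Berman and Plemmons \cite{BBP}. Reducing a family with independently varying rows or columns to its representatives is familiar for P-matrices \cite{CD,JT}, and so is choosing the representative to suit a given vector \cite{RR}. What we add is the observation that this choice, made at a complex left eigenvector, proves the theorem of Tong and Su.

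\section{Decentralized Integral Control of Non-Square Systems}

Consider a stable plant with $n$ inputs, $m$ outputs and steady-state gain $A\in\mathbb{R}^{m\times n}$. A pairing assigns $p_i\ge1$ inputs to output $i$, where $p_1+\dots+p_m=n$, and so groups the columns of $A$:
\[
A=[\ba_{1,1},\dots,\ba_{1,p_1}\mid\dots\mid\ba_{m,1},\dots,\ba_{m,p_m}].
\]
A \emph{mixing matrix} is a block-diagonal $K\in\mathbb{R}^{n\times m}$ whose row $(i,r)$ has an entry $k_{i,r}\ge0$ in column $i$ and zeros elsewhere. Detuning and failure of actuators are described by $E=\diag(\varepsilon_{1,1},\dots,\varepsilon_{m,p_m})$ with $\varepsilon_{i,r}\ge0$. With $c_{i,r}=\varepsilon_{i,r}k_{i,r}\ge0$ we have
\begin{equation}\label{eq:AEK}
AEK=\Bigl[\;\sum_{r=1}^{p_1}c_{1,r}\ba_{1,r},\;\dots,\;\sum_{r=1}^{p_m}c_{m,r}\ba_{m,r}\Bigr]\in\mathbb{R}^{m\times m}.
\end{equation}
We call $s_i=\sum_r c_{i,r}$ the \emph{total gain} of loop $i$.

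Under the integral controller $\dot x=-\eta y$, $u=EKx$ with small $\eta>0$, the reduced slow model is $\dot x=-\eta AEKx$; see \cite[Section~2]{TS26}. This motivates the following definition, in which $[M]_J$ is the principal submatrix of $M$ indexed by $J\subseteq\{1,\dots,m\}$.

\begin{definition}[\cite{TS26}]\label{def:D}
Loop $i$ is \textbf{in service} if $\varepsilon_{i,r}>0$ for some $r$. The matrix $A$ is \textbf{D-stable} if some mixing matrix $K$ has the following property: for every non-negative diagonal $E$ and every non-empty set $J$ of loops in service, all eigenvalues of $[AEK]_J$ have positive real part.
\end{definition}

\begin{note}
Omitting the loops that are out of service is the convention of \cite[Note~1]{TS26}. It cannot be avoided, because such a loop gives a zero column in \eqref{eq:AEK}.
\end{note}

\subsection{Squared Matrices and Their Lyapunov Inequalities}

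\begin{definition}[\cite{Su,TS26}]\label{def:VL}
The \textbf{squared matrices} of $A$ are
\[
A_\kappa=[\ba_{1,\kappa_1},\dots,\ba_{m,\kappa_m}],\qquad \kappa=(\kappa_1,\dots,\kappa_m),\quad 1\le\kappa_i\le p_i .
\]
A real square matrix $M$ is \textbf{Volterra-Lyapunov stable} if $MD+DM^T$ is positive definite for some positive diagonal $D$. The matrix $A$ is \textbf{individually Volterra-Lyapunov stable} if every $A_\kappa$ is Volterra-Lyapunov stable, where $D$ may depend on $\kappa$.
\end{definition}

\section{Main Results}

For $w\in\mathbb{C}^m$, with conjugate transpose $w^*$, attach to each column of $A$ the real number
\[
t_{i,r}(w)=\re\bigl\{(w^*\ba_{i,r})\,w_i\bigr\}.
\]

\begin{lemma}[Sign Lemma]\label{lem:sign}
Let $A$ be individually Volterra-Lyapunov stable. For every non-zero $w\in\mathbb{C}^m$ there is a group $i$ such that $t_{i,r}(w)>0$ for all $r=1,\dots,p_i$.
\end{lemma}

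\begin{proof}
Otherwise each group $i$ has an index $\kappa_i$ with $t_{i,\kappa_i}(w)\le0$. Take $D=\diag(d_1,\dots,d_m)>0$ such that $A_\kappa D+DA_\kappa^T$ is positive definite. Then
\[
0<w^*(A_\kappa D+DA_\kappa^T)w=2\re\{w^*A_\kappa Dw\}=2\sum_{i=1}^m d_i\,t_{i,\kappa_i}(w)\le0,
\]
a contradiction.
\end{proof}

\subsection{Illustrative Example: $2\times1$ Configuration}

This example, which the proof does not use, shows the lemma in a case with no common scaling. Let $p_1=2$, $p_2=1$ and
\[
A=\left[\begin{array}{cc|c}1&1&1\\0&-8&1\end{array}\right].
\]
For $D=\diag(1,d)$, the two matrices $A_\kappa D+DA_\kappa^T$ are
\[
\begin{bmatrix}2&d\\d&2d\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}2&d-8\\d-8&2d\end{bmatrix}.
\]
They are positive definite exactly on the disjoint intervals $0<d<4$ and $4<d<16$, respectively. With $\rho=\re\{\bar w_1w_2\}$,
\[
t_{1,1}=|w_1|^2,\qquad t_{1,2}=|w_1|^2-8\rho,\qquad t_{2,1}=|w_2|^2+\rho .
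\]
Let $w\ne0$. If $t_{2,1}>0$, the second group is the one required. If not, then $w_1\ne0$ and $\rho\le0$, so $t_{1,2}\ge t_{1,1}>0$ and the first group serves.

\subsection{D-Stability of the Non-Square Matrix}

\begin{theorem}[Tong and Su \cite{TS24,TS26}]\label{thm:main}
Let $A\in\mathbb{R}^{m\times n}$ be individually Volterra-Lyapunov stable. For every mixing matrix $K$, every non-negative diagonal $E$ and every non-empty set $J$ of loops with positive total gain, all eigenvalues of $[AEK]_J$ have positive real part. In particular, $A$ is D-stable, and any $K$ with all $k_{i,r}>0$ satisfies Definition~\ref{def:D}.
\end{theorem}

\begin{proof}
Let $v^*[AEK]_J=\lambda v^*$ with $v\neq0$, and extend $v$ by zeros to $w\in\mathbb{C}^m$. By Lemma~\ref{lem:sign}, some group $i$ has $t_{i,r}(w)>0$ for all $r$. This forces $w_i\ne0$, so $i\in J$. By \eqref{eq:AEK}, entry $i$ of the eigenvector equation is $\sum_r c_{i,r}\,w^*\ba_{i,r}=\lambda\bar w_i$. Multiplying by $w_i$ and taking real parts gives
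\begin{equation}\label{eq:key}
\re\{\lambda\}\,|w_i|^2=\sum_{r=1}^{p_i}c_{i,r}\,t_{i,r}(w)>0,
\end{equation}
since the $c_{i,r}$ are non-negative and not all zero. Hence $\re\{\lambda\}>0$. Finally, if all $k_{i,r}>0$, then every loop in service has positive total gain.
\end{proof}

\section{Discussion and Open Problems}

The proof of Theorem~\ref{thm:main} uses its hypothesis only through the conclusion of Lemma~\ref{lem:sign}. It therefore also gives the other sufficient condition mentioned in \cite{TS26}, strict column diagonal dominance of all squared matrices, provided their diagonal entries are positive. Indeed, if $i$ maximizes $|w_i|$ for a non-zero $w$, then for every $r$
\[
t_{i,r}(w)\ge\Bigl((\ba_{i,r})_i-\sum_{j\ne i}|(\ba_{i,r})_j|\Bigr)|w_i|^2>0 .
\]

The proof also yields a stability margin. In the setting of Theorem~\ref{thm:main}, choose $\mu>0$ such that every $A_\kappa-\mu I$ is Volterra-Lyapunov stable. Any sufficiently small $\mu$ will do, as only finitely many strict inequalities are involved. Apply Lemma~\ref{lem:sign} to the matrix with columns $\ba_{i,r}-\mu\boldsymbol{e}_i$, where $\boldsymbol{e}_i$ is the $i$th coordinate vector. It gives a group $i$ with $t_{i,r}(w)>\mu|w_i|^2$ for all $r$. As before, $w_i\neq0$ and $i\in J$, so \eqref{eq:key} shows that
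\[
\re\{\lambda\}>\mu\,\min_{j\in J}s_j
\]
for every eigenvalue $\lambda$ of $[AEK]_J$.

The weights constructed in \cite{TS24,TS26} provide something beyond the statement of the theorem, namely an explicit diagonal Lyapunov solution for $[AEK]_J$. Our argument gives no formula for such a solution, but Appendix~\ref{app} shows that the same column selection proves its existence.

The problem of characterizing non-square D-stability, posed in \cite{TS26}, is not settled here. There is a simple necessary condition. When all $k_{i,r}>0$, a matrix $E$ with one positive entry per group makes $AEK$ an arbitrary positive column scaling of an arbitrary $A_\kappa$, so these matrices must be tested. This suggests the following question.

\medskip
\noindent\textbf{Open Problem: Testing Only the Squared Matrices}

\smallskip
\noindent Suppose that all eigenvalues of $[A_\kappa D]_J$ have positive real part, for every $\kappa$, every positive diagonal $D$ and every non-empty $J$. For which $m$ does it follow that the conclusion of Theorem~\ref{thm:main} holds?

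\section{Conclusion}

Individual Volterra-Lyapunov stability implies non-square D-stability because of a sign property. For any non-zero vector, some group of columns has all its numbers $t_{i,r}$ positive, since otherwise one squared matrix would violate its own Lyapunov inequality. At a left eigenvector, that group alone shows that the eigenvalue has positive real part. The scalings of different squared matrices never have to be combined.

\appendix

\section{Existence of a Diagonal Lyapunov Solution}\label{app}

This appendix is not needed for Theorem~\ref{thm:main}. It uses the theorem of Barker, Berman and Plemmons \cite{BBP}: a real square matrix $M$ is Volterra-Lyapunov stable if and only if $XM$ has a positive diagonal entry for every non-zero real symmetric positive semidefinite $X$.

\begin{proposition}
Under the assumptions of Theorem~\ref{thm:main}, $[AEK]_J$ is Volterra-Lyapunov stable.
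\end{proposition}

\begin{proof}
If not, there is a non-zero real symmetric positive semidefinite $X$ such that $X[AEK]_J$ has no positive diagonal entry. Extend $X$ by zeros to an $m\times m$ matrix. For $i\in J$, \eqref{eq:AEK} gives $\sum_r c_{i,r}(X\ba_{i,r})_i\le0$, so $(X\ba_{i,\kappa_i})_i\le0$ for some $\kappa_i$. For $i\notin J$, row $i$ of $X$ vanishes and we take $\kappa_i=1$. Choose $D=\diag(d_1,\dots,d_m)>0$ such that $A_\kappa D+DA_\kappa^T$ is positive definite. Then
\[
0<\operatorname{tr}\bigl(X(A_\kappa D+DA_\kappa^T)\bigr)=2\sum_{i=1}^m d_i\,(X\ba_{i,\kappa_i})_i\le0,
\]
a contradiction.
\end{proof}

\end{document}
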